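# THE STRUCTURE OF ZERO-SUM GAMES WITH A CYCLICALLY ANTI-QUASIMONOTONE NIKAIDO–ISODA BIFUNCTION: SEPARATELY CONTINUOUS PAYOFFS ON CONNECTED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Quan obtained saddle points without convexity by assuming that the Nikaido–Isoda bifunction of a zero-sum game is cyclically anti-quasimonotone. We determine all separately continuous payoffs on a product of two connected spaces that satisfy this assumption. The range of a payoff is cut at explicitly described levels, and the assumption holds if and only if the truncation to each remaining interval has the form $h(u(x)+v(y))$ with $h$ nondecreasing. No monotonicity of the payoff, compactness, or separability is assumed. If the values taken on open plateaus form a nowhere dense set, it suffices to exclude cycles of length four, and four cannot be replaced by three. Without this restriction no finite length suffices, even for continuous payoffs on a square.

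**Key words.** cyclic anti-quasimonotonicity, saddle points, Nikaido–Isoda bifunction, nomographic functions, cancellation conditions, dominant strategies

**AMS subject classifications.** 90C47, 49J35, 91A05, 39B22, 91B16

## 1. Introduction

Consider a zero-sum game with payoff $\Phi:X\times Y\to\mathbb R$, minimized in $x$ and maximized in $y$. Its Nikaido–Isoda bifunction is $F((a,b),(a',b'))=\Phi(a',b)-\Phi(a,b')$. We write
$$(a,b)\succ(a',b')\quad\text{if}\quad \Phi(a,b')>\Phi(a',b).$$
An *$m$-cycle* of $\Phi$ is a sequence $z_1\succ z_2\succ\dots\succ z_m\succ z_1$ of points, not necessarily distinct. We call $\Phi$ *acyclic* if it has no cycle. This is the cyclic anti-quasimonotonicity of $F$ in the sense of Khanh and Quan [5]. They showed that, together with compactness and a semicontinuity condition, it yields a saddle point [5, Corollary 4.3]; see [1], [12] for related results on acyclic relations. The example given there is a function of $x$ plus a function of $y$. It is natural to ask which other games the hypothesis admits, and how long the cycles are that one must inspect.

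The closest earlier results come from measurement theory and nomography. The absence of 3-cycles and the absence of 4-cycles are strict-inequality forms of double cancellation (the Thomsen condition) and triple cancellation (the Reidemeister condition). The usual forms of these axioms also control ties. On connected spaces they lead to representations $h(u(x)+v(y))$ with $h$ strictly increasing; see Debreu [3], Krantz et al. [6], and Wakker [11], and see Radó [8] for strictly monotone functions of real variables. These theorems do not cover acyclic payoffs such as $\min\{x,y\}$. Segal and Sobel [10] allow strict preferences to become ties in a separability axiom, and characterize combinations of minimum, maximum, and sum. Acyclic payoffs can violate that axiom too, since the ranking of two strategies may be strictly reversed infinitely often (Example 2.5).

We classify the acyclic payoffs when $X$ and $Y$ are connected and $\Phi$ is separately continuous (Theorem 4.5). The same theorem shows that only 4-cycles matter if the plateau levels are nowhere dense. Theorem 5.1 shows that, in contrast with the classical theory, no finite set of cycle lengths suffices in general. To our knowledge these results are new. Two ideas are borrowed: the balanced families in section 2 are those of Scott [9] and Fishburn [4], and the counting in section 4 adapts the method of standard sequences [6]. The decomposition is analogous to the ordinal sums of Mostert and Shields [7], although there is no semigroup here.

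Section 2 defines the decomposition and proves sufficiency. Section 3 derives order properties from the absence of 4-cycles, and section 4 uses them to prove necessity. Section 5 treats cycle lengths. Section 6 gives applications, and section 7 contains some remarks.

Throughout, **$X$ and $Y$ are nonempty connected topological spaces and $\Phi$ is separately continuous.** The *row* $x$ is the function $\Phi(x,\cdot)$ and the *column* $y$ is $\Phi(\cdot,y)$. Their ranges are intervals. For a nonempty open interval $N=(\alpha,\beta)$, possibly unbounded, the *truncation* of $\Phi$ is $\Phi_N=\max\{\alpha,\min\{\Phi,\beta\}\}$. We use the following terms for rows, and likewise for columns.

- A row *exceeds* the level $t\in\mathbb R$ if it takes a value $>t$. It *undercuts* $t$ if it takes a value $<t$, and *crosses* $t$ if it does both. It *crosses $N$* if it crosses every level of $N$.
- The level $t$ *separates* rows $x,x'$ if it lies strictly between $\Phi(x,y)$ and $\Phi(x',y)$ for some $y$.
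- Two rows *agree on $N$* if they coincide in $\Phi_N$, that is, if no level of $N$ separates them.
- A row is *greatest* (*least*) *on $N$* if it is pointwise greatest (least) among the rows of $\Phi_N$.

Exchanging the variables, or replacing $\Phi$ by $-\Phi$, reverses cycles. We use both symmetries freely. A cycle of a truncation is a cycle of $\Phi$.

## 2. Layers, corners, and blocks

Let $G$ be the open set of levels that are crossed by some row and also by some column.

**Definition 2.1.** Let $I=(\alpha,\beta)$ be a component of $G$. We call $\Phi_I$ a *layer* of $\Phi$. A level $t\in I$ is

- an *upper corner* if every row and every column exceeding $t$ is greatest on $(\alpha,t)$;
- a *lower corner* if every row and every column undercutting $t$ is least on $(t,\beta)$.

If $J$ is a component of the set of levels of $I$ that are not corners, then $\Phi_J$ is a *block* of $\Phi$.

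Failure of either corner condition is witnessed by strict inequalities. Hence the corners of each kind form a closed subset of $I$, and each $J$ is open.

**Definition 2.2.** A function $\Psi:X\times Y\to\mathbb R$ is *nomographic* if $\Psi(x,y)=h(u(x)+v(y))$, where $u:X\to[-\infty,\infty]$ and $v:Y\to[-\infty,\infty]$ are continuous, the sum is never of the form $\infty-\infty$, and $h:[-\infty,\infty]\to[-\infty,\infty]$ is continuous and nondecreasing.

This differs from the usage in [2] in requiring $h$ to be monotone and allowing infinite values. Truncations of nomographic functions are nomographic.

**Proposition 2.3.** *Every level in $(\inf\Phi,\sup\Phi)\setminus G$ is the value of a constant row or a constant column. If both endpoints of a component $I$ of $G$ lie in $(\inf\Phi,\sup\Phi)$, then $I$ contains no corner. Thus at most two layers have corners.*

*Proof.* Suppose that no row crosses $t\in(\inf\Phi,\sup\Phi)$. The closed sets $\{x:\Phi(x,\cdot)\le t\}$ and $\{x:\Phi(x,\cdot)\ge t\}$ are nonempty and cover $X$, so they meet. This and its transpose prove the first assertion.

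A constant row and a constant column have the same value. So we may assume that both endpoints of $I$ are values of constant columns. Then every row crosses $I$. A corner would force all rows to agree on a subinterval of $I$, and no column could cross a level of that subinterval. ∎

**Proposition 2.4.** *If every block of $\Phi$ is nomographic, then $\Phi$ is acyclic.*

*Proof.* Suppose that $(a_i,b_i)$, $i\in\mathbb Z/m\mathbb Z$, is a cycle. Put $p_i=(a_i,b_{i+1})$ and $q_i=(a_{i+1},b_i)$, so that $\Phi(p_i)>\Phi(q_i)$. Let $\min_i\Phi(q_i)<t<\max_i\Phi(p_i)$. If no column crosses $t$, then $\Phi(p_i)>t$ implies $\Phi(q_{i+1})\ge t$, and hence $\Phi(p_{i+1})>t$. Going round the cycle gives $\Phi(q_i)\ge t$ for all $i$, which is false. Similarly some row crosses $t$. All these levels $t$ therefore lie in one component $I$ of $G$, and $\Theta:=\Phi_I$ equals $\Phi$ at all $p_i,q_i$.

Call a nonempty finite family of pairs $(p_i,q_i)$ *balanced* if $\Theta(p_i)>\Theta(q_i)$ for all $i$, the first coordinates of the $p_i$ are a permutation of those of the $q_i$, and the same holds for the second coordinates. We have found such a family. Now take one of least size, and put
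$$\lambda=\min\Theta(q_i),\quad Q=\max\Theta(q_i),\quad P=\min\Theta(p_i),\quad \mu=\max\Theta(p_i).$$
Then $\lambda<P$ and $Q<\mu$.

We claim that every upper corner $t\in(\lambda,\mu)$ satisfies $t\ge P$ and $t>Q$. Let $A$ and $B$ be the sets of rows and of columns exceeding $t$. By definition,
$$\Theta(x,y)\ge\min\{\Theta(x',y),t\}\qquad(x\in A,\ x'\in X,\ y\in Y),\tag{2.1}$$
and similarly for $B$. In particular $\Theta\ge t$ on $A\times B$. If $t<P$, then all $p_i$, and hence all $q_i$, lie in $A\times B$. This contradicts $\lambda<t$.

If $t\le Q$, discard the pairs with $\Theta(q_i)\ge t$. Some but not all pairs are discarded, and the discarded $p_i$ lie in $A\times B$. Thus any first coordinate that occurs more often among the remaining $q_i$ than among the remaining $p_i$ belongs to $A$. Replace these surplus occurrences by the surplus first coordinates of the remaining $p_i$. Since the remaining $\Theta(q_i)$ are below $t$, none of them increases, by (2.1). Doing the same with second coordinates gives a smaller balanced family. This contradiction proves the claim.

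By symmetry, every lower corner $t\in(\lambda,\mu)$ satisfies $t\le Q$ and $t<P$. Let $\beta'$ be the least upper corner in $(\lambda,\mu)$, or $\mu$ if there is none. Let $\alpha'$ be the greatest lower corner there, or $\lambda$ if there is none. These exist by closedness and the bounds just proved. We have $\alpha'\le Q<\beta'$ and $\alpha'<P$. So $(\alpha',\beta')$ contains no corner and meets every interval $(\Theta(q_i),\Theta(p_i))$.

Consequently one block $h(u+v)$ is larger at $p_i$ than at $q_i$ for every $i$, and so is $u+v$. These inequalities persist when $u$ and $v$ are truncated to $[-n,n]$ with $n$ large. Adding them gives $0>0$. ∎

*Example 2.5.* (a) For $\min\{x,y\}$ on $[0,1]^2$, every level in $(0,1)$ is an upper corner. There are no blocks, so this payoff is acyclic.

(b) Let $w_n:X\to(0,\infty)$, $n\in\mathbb Z$, be arbitrary continuous functions. Define $\Phi$ on $X\times\mathbb R$ by
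$$\Phi(x,n+r)=n+r^{w_n(x)}\qquad(0\le r\le1).$$
No column crosses an integer. Each $\Phi_{(n,n+1)}$ is nomographic, with $u=-\log w_n$, $v=-\log(-\log r)$ (extended by $\pm\infty$), and $h(z)=n+\exp(-e^{-z})$. Hence $\Phi$ is acyclic, although the rankings of $X$ in different layers are unrelated.

## 3. Payoffs without 4-cycles

In this section $\Phi$ has no 4-cycle.

**Lemma 3.1.**

(a) *If $\Phi(x,\eta)<c<\Phi(x',\eta)$ and $\Phi(x',\eta')<d<\Phi(x,\eta')$, then no column takes both values $c$ and $d$.*

(b) *Suppose that $\Phi(x,\eta')=\Phi(x',\eta')=t$, and that $\Phi(\xi,y)$ and $\Phi(\xi,y')$ both lie strictly between $\Phi(x,\eta)$ and $\Phi(x',\eta)$. Then $t$ does not separate the columns $y,y'$.*

*Proof.* If (a) fails, choose $y'=y$, $\xi$, and $\xi'$ with $\Phi(\xi,y)=c$ and $\Phi(\xi',y)=d$. If (b) fails, rename the points so that $\Phi(x,\eta)<\Phi(x',\eta)$ and $\Phi(\xi',y)<t<\Phi(\xi',y')$ for some $\xi'$. In both cases
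$$(\xi,\eta)\succ(x,y)\succ(\xi',\eta')\succ(x',y')\succ(\xi,\eta).\qquad∎$$

**Proposition 3.2.** *The following statements and their transposes hold.*

(a) *The rows of each layer are totally ordered by pointwise comparison.*

(b) *Let $\Phi_J$ be a block. If two rows cross an open interval $N\subset J$ and agree on $N$, then they agree on $J$.*

*Proof.* Fix a component $I=(\alpha,\beta)$ of $G$. A *window* is an open interval $W\subset I$ that is crossed by one row $\xi_W$ and one column $\eta_W$. The windows cover $I$. By Lemma 3.1(a), the rows of $\Phi_W$ are totally ordered, and so are its columns.

*Step 1. Let $N$ be an open subinterval of a window $W$, and let $c\in W$, $c\ge\sup N$. Suppose that rows $x,x'$ cross $N$, agree on $N$, and are separated by $c$. Then every column and every row exceeding $c$ is greatest on $N$.*

Suppose that a column $y$ exceeds $c$ but is not greatest on $N$. Then $\Phi(\xi',y)<t<\Phi(\xi',y^*)$ for some $t\in N$, $\xi'$, and $y^*$. The set $Z=\{z\in Y:\Phi(\xi',z)=t\}$ is closed, nonempty, and different from $Y$.

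Let $z\in Z$. This column dominates $y$ in $\Phi_W$, so it exceeds $c$. Hence $\Phi(\xi,z)=c$ for some $\xi$. Every level of $N$ is a common value of the rows $x,x'$ in some column. By Lemma 3.1(b) and the continuity of the row $\xi$, no level of $N$ separates $z$ from $z'$ when $z'$ is near $z$. This forces $\Phi(\xi',z')=t$. Thus $Z$ is open, contradicting connectedness.

It follows that all columns exceeding $c$ agree on $N$ with $\eta_W$, and so cross $N$. For any $c'\in W$ with $c'>c$, the row $\xi_W$ shows that two of these columns are separated by $c'$. By the transposed argument, every row exceeding $c'$ is greatest on $N$. Now let $c'\downarrow c$.

*Step 2. A row $x$ that is greatest on $(n,n')\subset I$ is greatest on $(\alpha,n')$.*

Let $d\in[\alpha,n]$ be the least number such that $x$ is greatest on $(d,n')$, and suppose that $d>\alpha$. Choose a window $W\ni d$ and an interval $N'=(d,d')\subset W\cap(d,n')$. By minimality, $\Phi(x,y)<c<\Phi(x',y)$ for some $x'$, $y$, and $c\in W$ with $c\le d$. The row $x'$ dominates $x$ in $\Phi_W$, so the two agree on $N'$. The row $x$ undercuts $c$ and dominates $\xi_W$ in $\Phi_{N'}$, so both $x$ and $x'$ cross $N'$. Step 1, applied to $-\Phi$, shows that $x$ is also least on $N'$. Then all rows agree on $N'$, although $\eta_W$ crosses $N'$. This is impossible.

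*Step 3. Suppose that rows $x,x'$ cross $N=(n,n')\subset I$, agree on $N$, and are separated by a level in $[n',\beta)$. Let $c_0$ be the infimum of these separating levels. Then $c_0$ is an upper corner, and $x,x'$ agree on $(\alpha,c_0)$.*

The rows agree on $(n,c_0)$ and one of them exceeds $c_0$, so both cross $(n,c_0)$. Take a window around $c_0$. Apply Step 1 to a small interval $(c_0-\varepsilon,c_0)$ and to separating levels $c$ tending to $c_0$. Together with Step 2 and its transpose, this shows that $c_0$ is an upper corner. Hence both $x$ and $x'$ are greatest on $(n,c_0)$. By Step 2 both are greatest on $(\alpha,c_0)$, so they agree there.

*Step 4.* Assertion (b) follows from Step 3 for $\Phi$ and $-\Phi$, because $J$ contains no corner.

For (a), fix $x,x'$. Let $U_+$ be the set of $c\in I$ with $\Phi(x,y)<c<\Phi(x',y)$ for some $y$, and define $U_-$ with $x,x'$ exchanged. No window meets both sets, so their closures in $I$ are disjoint. If both were nonempty, some open interval $N$ lying between a point of $U_+$ and a point of $U_-$ would miss both. The rows would agree on $N$ and be separated both above and below $N$. They would therefore cross $N$, contradicting Step 3. ∎

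## 4. The structure theorem

We call $t$ a *plateau level* of $\Phi$ if $\Phi^{-1}(t)$ has nonempty interior in $X\times Y$. In Lemmas 4.1–4.4 we assume one of the following.

**(A)** $\Phi$ is acyclic.

**(B)** $\Phi$ has no 4-cycle, and its plateau levels form a nowhere dense subset of $\mathbb R$.

Fix a block $\Psi=\Phi_J$, where now $J=(\alpha,\beta)$. Identify equal rows of $\Psi$, and identify equal columns. By Proposition 3.2(a) this gives linearly ordered sets $\bar X,\bar Y$, which we equip with their order topologies. The quotient maps are continuous, since the preimage of an open ray is a union of open sets such as $\{x:\Psi(x,y)<\Psi(x_0,y)\}$. Hence $\bar X,\bar Y$ are connected, and their closed bounded intervals are compact.

On $\bar X\times\bar Y$, the rows and columns of $\Psi$ are nondecreasing and have intervals as ranges, so they are continuous. By monotonicity, $\Psi$ is jointly continuous there.

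Let $X^\circ,Y^\circ$ be $\bar X,\bar Y$ with any endpoints removed. No row in $X^\circ$ is constant: a constant value $\alpha$ or $\beta$ would make it an endpoint, and a constant value $t\in J$ would prevent every row from crossing $t$. The same holds for columns. A *segment* is a compact interval with more than one point. Proposition 3.2(b) and monotonicity give:

$$\text{two rows that coincide and are nonconstant on a segment are equal.}\tag{4.1}$$

**Lemma 4.1.** *$X^\circ$ and $Y^\circ$ are order-isomorphic to $\mathbb R$.*

*Proof.* Each point of $X^\circ$ has a neighborhood that is a segment $K$ whose rows are all nonconstant on one segment $L$. By (4.1), the map $x\mapsto\Psi(x,\cdot)|_L$ is a continuous injection of $K$ into $C(L)$. So $K$ is metrizable. Hence all segments of $X^\circ$, and likewise of $Y^\circ$, are separable.

Suppose that $X^\circ$ has no countable cofinal subset. Then its countable subsets are bounded above, and every nondecreasing function $X^\circ\to[-\infty,\infty]$ is eventually constant. Given a segment $L\subset Y^\circ$, apply this to a countable dense set of columns in $L$. All sufficiently large rows coincide on $L$, so by (4.1) they are constant on $L$. Thus all columns in $Y^\circ$ have the same eventual value, which must be $\sup\Psi=\beta$. Also $\inf_y\Psi(x,y)$ is eventually constant and is below $\beta$. So some $t<\beta$ is undercut by every row in $X^\circ$.

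Choose inductively $x_1<x_2<\cdots$ in $X^\circ$ and $y_n\in Y^\circ$ with
$$\Psi(x_n,y_n)<t,\qquad \Psi(x_{n+1},y_n)=\beta.$$
The $x_n$ converge to some $x^*\in X^\circ$. The $y_n$ decrease, and they are bounded below by any $y^*$ with $\Psi(x^*,y^*)<t$. So they converge too, contradicting joint continuity.

By symmetry, $X^\circ$ and $Y^\circ$ are countable unions of segments. They are separable connected linear orders without endpoints, so Cantor's characterization of $\mathbb R$ applies. ∎

We identify $X^\circ$ and $Y^\circ$ with $\mathbb R$. Call $t\in J$ *thin* if no row or column of $\Psi|_{X^\circ\times Y^\circ}$ takes the value $t$ twice. Let $D$ be the set of thin levels in case (A), and the interior of this set in case (B).

**Lemma 4.2.** *$D$ is dense in $J$.*

*Proof.* For rational $x<x'$ and $n\in\mathbb N$, consider the compact set of $t$ such that $\Psi(x,y)=\Psi(x',y)=t$ for some $y\in[-n,n]$. By monotonicity, no such $t$ separates $x,x'$. So this set contains no open interval, by Proposition 3.2(b). These sets and their transposes cover all non-thin levels, and Baire's theorem settles case (A).

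For case (B) it suffices to show that non-thin levels are plateau levels. Suppose that $\Psi(x,y)=\Psi(x',y)=t\in J$, with $x<x'$ in $X^\circ$ and $y\in Y^\circ$, and that $t$ is not a plateau level. Choose $x<x_1<x_2<x'$. Since $\Psi$ is not identically $t$ on any rectangle,
$$\Psi(x_i,y_-)<t<\Psi(x_i,y_+)\qquad\text{whenever } y_-<y<y_+.$$
Thus $x_1,x_2$ cross a neighborhood of $t$, and by Proposition 3.2(b) the levels separating them are dense in it. The column $y$ is nonconstant, so it takes such a separating value, at some $\xi$. For $y_\pm$ close to $y$, Lemma 3.1(b) now says that $t$ does not separate $y_-,y_+$. This contradicts the displayed inequalities. ∎

For $t\in D$, let $X_t\subset X^\circ$ and $Y_t\subset Y^\circ$ be the nonempty open intervals of rows and of columns that cross $t$. The level set $\{\Psi=t\}$ in $X^\circ\times Y^\circ$ is the graph of a decreasing homeomorphism $\gamma_t:X_t\to Y_t$. As $t'\to t$ in $D$, we have $\gamma_{t'}\to\gamma_t$ uniformly on segments of $X_t$, and likewise for the inverses. For an ordered pair $e=(s,t)\in D^2$, put
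$$\tau_e=\gamma_t^{-1}\circ\gamma_s,\qquad\sigma_e=\gamma_t\circ\gamma_s^{-1}.$$
These are increasing homeomorphisms between open, possibly empty, intervals of $X^\circ$ and of $Y^\circ$, respectively. Reversing the pair inverts them.

**Lemma 4.3.** *Let $e,f\in D^2$ and $k,l\ge1$. Suppose that, for some $x,y$, the following iterates are defined and satisfy*
$$\tau_e^k(x)>\tau_f^l(x),\qquad\sigma_e^k(y)<\sigma_f^l(y).\tag{4.2}$$
*Then $\Psi$ has a cycle of length $2(k+l)$.*

*Proof.* Put $T_e(x,y)=(\tau_e(x),\sigma_e(y))$, and write $(x',y')\lhd(x,y)$ if $x'<x$ and $y'>y$. Let $e=(s,t)$ and $(x',y')\lhd T_e(x,y)$. Choose $\eta$ slightly above $\gamma_s(x)$ and $\xi$ slightly below $\gamma_s^{-1}(y)$. Then
$$\Psi(x,\eta)>s>\Psi(\xi,y),\qquad\Psi(\xi,y')>t>\Psi(x',\eta).$$
That is, $(x,y)\succ(\xi,\eta)\succ(x',y')$. By induction and continuity, $z'\lhd T_e^kz$ gives a $\succ$-chain of $2k$ steps from $z$ to $z'$.

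For $z=(x,y)$ as in (4.2), choose $z^*$ near $T_f^lz$ with $T_f^lz\lhd z^*\lhd T_e^kz$. Then $z\lhd T_f^{-l}z^*$. So we can go from $z$ to $z^*$ in $2k$ steps and return in $2l$ steps. ∎

Let $t\in D$, and let $e=(t,t')$ with $t'\downarrow t$ in $D$. On any segment $K=[a,b]\subset X_t$, the map $\tau_e$ is eventually defined, satisfies $\tau_e(x)>x$, and tends uniformly to the identity. Hence
$$n_e(K)=\max\{n\ge0:\tau_e^n(a)\le b\}$$
is finite and tends to infinity. It is additive over adjacent segments up to an error of at most $1$. Define $n_e(L)$ for segments $L\subset Y_t$ in the same way, using $\sigma_e$. Since $\gamma_t$ conjugates $\tau_e$ to $\sigma_e^{-1}$, we have $n_e(\gamma_tK)=n_e(K)$.

**Lemma 4.4.** *Let $s,t\in D$, possibly equal, and let $K\subset X_s\cap X_t$ and $L\subset Y_s\cap Y_t$ be segments. For $e=(s,s')$ and $f=(t,t')$ with $s'\downarrow s$ and $t'\downarrow t$ in $D$,*
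$$\frac{n_e(K)}{n_f(K)}\Big/\frac{n_e(L)}{n_f(L)}\longrightarrow1.$$

*Proof.* Put $A=n_e(K)/n_f(K)$ and $B=n_e(L)/n_f(L)$. If the assertion fails, then, after exchanging $e$ and $f$ if necessary, $B>\theta^3A$ along a sequence, for some fixed $\theta>1$. Choose positive integers $k,l$ with
$$\theta A<k/l<\theta^2A<B/\theta,\qquad\min\{k,l\}\le M,$$
where $M$ depends only on $\theta$. (Take $l=M$ if $A\ge1$, and $k=M$ otherwise.) Since all four counts tend to infinity, $l/n_f(K)\to0$ and $k/n_e(L)\to0$.

Write $K=[a,b]$ and $r=\lfloor n_f(K)/l\rfloor$. The points $a_j=\tau_f^{jl}(a)$, $0\le j\le r$, lie in $K$, and eventually $rk>n_e(K)$. If $\tau_e^k(a_j)\le a_{j+1}$ held for all $j<r$, then $\tau_e^{rk}(a)\le b$, which is false. So for some $x\in K$ and $1\le k'\le k$ we have $\tau_e^{k'}(x)>\tau_f^l(x)$.

In the same way, eventually $\lfloor n_e(L)/k\rfloor\, l>n_f(L)$. So $\sigma_f^{l'}(y)>\sigma_e^k(y)$ for some $y\in L$ and $1\le l'\le l$. All four maps move points upward, so (4.2) holds with exponents $k',l'$. We rename these $k,l$, and still have $\min\{k,l\}\le M$. In case (A), Lemma 4.3 gives a contradiction.

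In case (B) we reduce (4.2) to $k=l=1$. First, for any $e_1,e_2\in D^2$,
$$\sigma_{e_1}=\sigma_{e_2}\text{ at one point}\ \Longrightarrow\ \tau_{e_1}=\tau_{e_2}\text{ wherever both are defined}.\tag{4.3}$$
Otherwise, a small change of the second level of $e_1$ in the appropriate direction would produce (4.2) with $k=l=1$ for these two pairs, and hence a 4-cycle.

Passing to a subsequence, and exchanging both the variables and the pairs $e,f$ if necessary, we may assume $l\le M$. Then $\sigma_f^l(y)-y\to0$, and by (4.2) also $\sigma_e^k(y)-y\to0$. For $0\le j\le k$, put
$$y_j=\sigma_e^j(y),\qquad s_j=\Psi(\gamma_s^{-1}(y),y_j).$$
We have $s=s_0\le s_j\le s_k\to s$. Since $D$ is open, eventually all $s_j$ lie in $D$. The points $x_j=\gamma_{s_j}^{-1}\gamma_s(x)$ are then defined and uniformly close to $x$, so they lie in the domain of $\tau_e$.

By construction, $\sigma_{(s_j,s_{j+1})}(y_j)=y_{j+1}=\sigma_e(y_j)$. So (4.3) gives $\tau_e(x_j)=\tau_{(s_j,s_{j+1})}(x_j)=x_{j+1}$. Therefore, with $e^*=(s,s_k)$,
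$$\tau_e^k(x)=\tau_{e^*}(x),\qquad\sigma_e^k(y)=\sigma_{e^*}(y).$$
The same construction applies to $f$ and $l$. Thus (4.2) holds with both exponents equal to $1$, and Lemma 4.3 gives a 4-cycle, a contradiction. ∎

**Theorem 4.5 (structure theorem).** *Let $X,Y$ be nonempty connected topological spaces and let $\Phi:X\times Y\to\mathbb R$ be separately continuous. The following are equivalent.*

(i) *The Nikaido–Isoda bifunction of $\Phi$ is cyclically anti-quasimonotone, that is, $\Phi$ is acyclic.*

(ii) *Every block of $\Phi$ is nomographic.*

*If the plateau levels of $\Phi$ form a nowhere dense set, these are also equivalent to*

(iii) *$\Phi$ has no 4-cycle.*

*Proof.* By Proposition 2.4, it remains to show that the block $\Psi$ is nomographic under (A) or (B).

*Measures at one level.* Let $t\in D$. By Lemma 4.4 with $s=t$, the quantity $\log(n_e(K)/n_e(L))$ satisfies the Cauchy criterion as $e=(t,t')$ shrinks. Fix a segment $L_t\subset Y_t$. For segments $K\subset X_t$ and $L\subset Y_t$, we can then define
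$$\mu_t(K)=\lim\frac{n_e(K)}{n_e(L_t)},\qquad\nu_t(L)=\lim\frac{n_e(L)}{n_e(L_t)}.$$
These limits are finite, positive, and additive over adjacent segments, and $\mu_t(K)=\nu_t(\gamma_tK)$.

*Gluing.* If $s,t\in D$ lie in a common window, then $X_s\cap X_t$ and $Y_s\cap Y_t$ are nonempty. By Lemma 4.4 there is a single constant $\kappa(s,t)>0$ such that $\mu_s=\kappa(s,t)\mu_t$ and $\nu_s=\kappa(s,t)\nu_t$ on these intersections. For three levels in one window, $\kappa(r,s)\kappa(s,t)=\kappa(r,t)$.

Any two levels of $D$ are joined by a finite monotone chain in $D$ whose consecutive members share a window. The product of the constants along the chain is unchanged by refinement, so it does not depend on the chain. Starting from one fixed level, we may therefore rescale the pairs $(\mu_t,\nu_t)$ so that all the constants equal $1$.

For arbitrary $s<t$ in $D$, a segment $K\subset X_s\cap X_t$ lies in $X_r$ for every $r\in D\cap[s,t]$. Using a chain, we get $\mu_s(K)=\mu_t(K)$. The intervals $X_t$ cover $X^\circ$. So there is a strictly increasing $u:X^\circ\to\mathbb R$ whose increment on each segment $K\subset X_t$ is $\mu_t(K)$. Define $v:Y^\circ\to\mathbb R$ in the same way. Then $u+v$ has a constant value $g(t)$ on the graph of $\gamma_t$.

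*Continuity.* If $u$ had a jump at $x$, then $v$ would have a jump of the same size at $\gamma_t(x)$ for every $t\in D$ crossed by $x$. Infinitely many of these distinct points lie in one segment, which is impossible. So $u$ is continuous, and similarly $v$ is.

*The outer function.* Let $p\in X^\circ\times Y^\circ$ and $t\in D$ with $\Psi(p)>t$. There is a point $p'$, with both coordinates smaller than those of $p$, such that $\Psi(p')<t$. The straight path from $p'$ to $p$ meets the graph of $\gamma_t$, so $(u+v)(p)>g(t)$. Similarly $\Psi(p)<t$ implies $(u+v)(p)<g(t)$. In particular $g$ is strictly increasing. Put
$$h(r)=\sup\big(\{\alpha\}\cup\{t\in D:g(t)<r\}\big),\qquad r\in[-\infty,\infty].$$
This function is nondecreasing, and $h(g(t))=t$ for $t\in D$. Its range is dense in $[\alpha,\beta]$, so it is continuous. The two implications above give $\Psi=h(u+v)$ on $X^\circ\times Y^\circ$.

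Extend $u,v$ to any endpoints by taking limits. If $u(x)$ and $v(y)$ were opposite infinities, separate continuity would give both $\Psi(x,y)=\alpha$ and $\Psi(x,y)=\beta$. So $u+v$ is always defined, and the identity extends by continuity. Composing $u,v$ with the quotient maps completes the proof. ∎

## 5. Lengths of cycles

In the last part of Theorem 4.5, the number four cannot be lowered and the assumption on plateaus cannot be dropped.

**Theorem 5.1.** *There are symmetric, coordinatewise nondecreasing payoffs on $[0,1]^2$ of each of the following kinds:*

(a) *a $C^\infty$ payoff with three plateau levels that has a 4-cycle but no shorter cycle;*

(b) *for any given $M$, a continuous payoff that has a cycle but none of length at most $M$.*

*Proof.* Fix $M\ge3$, and let $\rho>0$ be sufficiently small in terms of $M$. Let $E_1\subset(\frac35,\frac35+\rho)$ and $E_2\subset(\frac12,\frac12+\rho)$ be nonempty sets without isolated points, to be chosen later. Let $h_i$ be the distribution function of an atomless probability measure with support $\overline{E_i}$. Put
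$$\Phi(x,y)=h_1(x+y)+h_2(xy).$$
If $x+y\le\frac35+\rho$, the second term is $0$. If $xy\ge\frac12$, the first term is $1$. Hence $\Phi(x,y)>\Phi(x',y')$ exactly when $x+y>c>x'+y'$ for some $c\in E_1$, or $xy>c>x'y'$ for some $c\in E_2$.

*Cycles and reflections.* By symmetry and monotonicity, $(a,b)\succ(a',b')$ and $a\le b$ imply $a'<b'$. So $a_i-b_i$ has a constant nonzero sign along a cycle. After reversing the cycle and exchanging coordinates if necessary, we may assume $a_i>b_i$.

Call $x\mapsto c-x$ ($c\in E_1$) and $x\mapsto c/x$ ($c\in E_2$) *reflections* of types 1 and 2. Taking $K_i=[b_i,a_i]$, we see that an $m$-cycle exists if and only if there are segments $K_i\subset[0,1]$ and reflections $r_i$ with
$$r_i(K_{i+1})\subset\operatorname{int}K_i\qquad(i\in\mathbb Z/m\mathbb Z).\tag{5.1}$$

*Existence of cycles.* Pairs of reflections give maps $x\mapsto x+\varepsilon$ and $x\mapsto e^{-\delta}x$ with arbitrarily small $\varepsilon,\delta>0$. Choose these and integers $k,l$ so that $k\varepsilon$ and $l\delta$ are small and their ratio is close to $0.55$. The contraction $x\mapsto e^{-l\delta}x+k\varepsilon$ is a composition of $2(k+l)$ reflections. Its fixed point is close to $0.55$, and the successive images of that point are close to $0.55$, $0.05$, or $10/11$. Suitable small segments around these images satisfy (5.1). So $\Phi$ has a cycle of length $2(k+l)$.

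*Short cycles.* Suppose that (5.1) holds with $m\le M$. Then $w=r_1\circ\dots\circ r_m$ maps $K_1$ into its interior. So $w$ is not the identity, and it has a fixed point whose successive images lie in $(0,1)$. Both types of reflection occur, because type 1 preserves length and type 2 preserves logarithmic length.

Wherever the type changes, the corresponding image lies in $(\frac12,\frac35+\rho)\subset O:=[\frac12,\frac23]$. A composition of an odd number, at most $M$, of reflections of one type is close on $O$ to $x\mapsto\frac35-x$ or to $x\mapsto1/(2x)$. It therefore maps $O$ into its complement. Hence every maximal cyclic run of one type has even length, and $m\ge4$.

This proves (a): take $M=3$, let each $E_i$ be the whole interval, and choose $h_i$ smooth. The plateau levels are $0,1,2$, and we can take $k=l=1$ above.

For (b), call a composition of at most $M$ maps of the forms
$$x\mapsto x+c-c'\quad(c,c'\in E_1),\qquad x\mapsto(c/c')x\quad(c,c'\in E_2)$$
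a *short word*. After cyclic renumbering, a cycle of length at most $M$ yields a short word that is not the identity and has a fixed point in $O$. Call $(E_1,E_2)$ *good* if there is no such word. It remains to construct a good pair without isolated points.

A pair of singletons is good. We claim that a good pair of finite sets stays good when, for a given $c\in E_i$, we add to $E_i$ any $c^*\ne c$ sufficiently close to $c$. There are finitely many formal short words $w^*$ involving $c^*$. Let $w$ be obtained from $w^*$ by substituting $c$ for $c^*$.

If $w$ is not the identity, it has no fixed point in $O$, and neither does $w^*$ when $c^*$ is close to $c$. Suppose that $w$ is the identity. If $w^*$ has slope $1$, then it is the identity or has no fixed point. Otherwise $i=2$, and, with $c^*=ce^\delta$, the slope of $w^*$ is $e^{n\delta}$ for an integer $n\ne0$. Moreover,
$$w^*(0)=\sum_j\varepsilon_j\lambda_je^{n_j\delta},\qquad\sum_j\varepsilon_j\lambda_j=0.$$
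Here there are at most $M$ terms, the coefficients do not depend on $\delta$, and $|\varepsilon_j|\le\rho$, $0<\lambda_j\le(1+2\rho)^M\le2$, $|n_j|\le M$. As $\delta\to0$, the unique fixed point $w^*(0)/(1-e^{n\delta})$ tends to $-n^{-1}\sum_j\varepsilon_j\lambda_jn_j$. This limit has absolute value at most $2M^2\rho<\frac12$, so it lies outside $O$. The claim follows.

Add points one at a time, so that every point acquires arbitrarily close neighbors. The resulting countable sets have no isolated points. They form a good pair, because each word uses finitely many parameters. ∎

## 6. Applications

### 6.1. Dominant strategies

A constant row or column is a strategy whose outcome does not depend on the opponent. When there is none, the cycle condition gives much more than a saddle point.

**Corollary 6.1.** *Let $X,Y$ be compact and connected. Let $\Phi$ be separately continuous, with no 4-cycle and no constant row or column. Then there are $\bar x,\bar y$ such that $\Phi(\bar x,y)\le\Phi(x,y)\le\Phi(x,\bar y)$ for all $x,y$.*

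*Proof.* By Proposition 2.3, $\Phi$ is itself a layer. By Proposition 3.2(a), the nonempty closed sets $\{x:\Phi(x,\cdot)\le\Phi(x',\cdot)\}$, $x'\in X$, form a chain. Take $\bar x$ in their intersection, and choose $\bar y$ similarly. ∎

### 6.2. Analytic payoffs

**Corollary 6.2.** *For a real-analytic payoff on a product of two connected real-analytic manifolds, the following are equivalent: it is acyclic; it has no 4-cycle; every layer is nomographic.*

*Proof.* There is at most one plateau level, so by Theorem 4.5 it suffices to exclude corners. Let $t$ be an upper corner in a component $(\alpha,\beta)$ of $G$. Choose a row $x$ crossing $t$ and a column $y$ with $\alpha<\Phi(x,y)<t$. All rows near $x$ exceed $t$, so they agree on $(\alpha,t)$. Thus $d_x\Phi$ vanishes near $(x,y)$, and hence everywhere. Then all columns are constant, contradicting $t\in G$. Lower corners are treated by symmetry. ∎

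### 6.3. Matrix games

**Corollary 6.3.** *The mixed extension $\Phi(x,y)=x^{T}Ay$ of a finite matrix game is acyclic if and only if either $A_{ij}=a_i+b_j$, or $A_{ij}=c+a_ib_j$ with at least one of the vectors $a,b$ nonnegative.*

*Proof.* The first form is nomographic. In the second, suppose that $a\ge0$. No column crosses $c$. The truncation
$$\max\{\Phi,c\}=c+\exp\big(\log\langle a,x\rangle+\log\langle b,y\rangle^+\big)$$
is nomographic, and similarly so is $\min\{\Phi,c\}$. Every block is a truncation of one of these, so Proposition 2.4 applies.

Conversely, let $\Phi$ be acyclic. If it depends on only one variable, the first form holds. Otherwise, choose a relative interior point $(x_0,y_0)$ at which both partial differentials are nonzero. Its value lies in $G$, so $\Phi$ coincides with a layer nearby.

By Proposition 3.2(a), whenever $\sum_id_i=0$, the affine function $y\mapsto d^TAy$ does not change sign near $y_0$. If it vanishes at $y_0$, it therefore vanishes identically. So the differences of rows of $A$ span a space of dimension at most one, and $A_{ij}=r_j+a_ib_j$. If $a$ or $b$ is constant, the first form holds. Otherwise, the same dimension bound for differences of columns gives $r_j=c+\kappa b_j$. Absorbing $\kappa$ into $a$, we get $A_{ij}=c+a_ib_j$.

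Suppose that both $a$ and $b$ have entries of both signs. For small $\varepsilon>0$ there are profiles at which $(\langle a,x\rangle,\langle b,y\rangle)$ equals $(\varepsilon,0)$, $(0,\varepsilon)$, $(-\varepsilon,0)$, $(0,-\varepsilon)$, and they form a 4-cycle. So one of the vectors does not change sign. Replacing $(a,b)$ by $(-a,-b)$ if necessary makes it nonnegative. ∎

## 7. Concluding remarks

For separately continuous payoffs on connected spaces, the cycle hypothesis of [5, Corollary 4.3] is equivalent to an exact additive representation of each block. Excluding 4-cycles already orders the strategies within each layer. Longer cycles are needed only to compare the scales at different levels, and only when the plateau levels are dense in some interval.

The existence theorem in [5] also covers disconnected spaces and semicontinuous payoffs, and it has an $n$-player counterpart [5, Corollary 4.6]. Our proofs use the intermediate value property of rows and columns and the two-player zero-sum form of the bifunction, so they do not classify those cases.
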